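\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\FML}{F^{\rm ML}}
\newcommand{\FKRR}{F^{\rm KRR}_\lambda}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{1\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Self-Penalization in Kernel Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

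\begin{document}
\maketitle

\begin{abstract}
Jordan, Liu and Ruan showed that gradient flow on two kernel feature selection
objectives, metric learning and kernel ridge regression, sets the weights of noise
variables exactly to zero without a sparsity penalty. We give a short, self-contained
proof of both results. Up to an affine change, each empirical objective is a quadratic
form $\Phi$ in the responses. Conditioning on the signal variables and applying
McDiarmid's inequality gives
\[
  \partial_{\beta_j}\Phi \ge \kappa\,\Phi^2-\eps
  \quad\text{for every noise variable } j
\]
on a region that the flow never leaves. The proof needs no population flow,
covariance operators, chaining or Gr\"onwall inequality. For ridge regression it also
improves the exponent in the failure probability from $n\lambda^8$ to $n\lambda^4$.
\end{abstract}

\section{Introduction}

Suppose that we wish to predict a response $Y$ from a few coordinates of a feature
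vector $X\in\R^p$. The usual method gives each coordinate a weight $\beta_j$ and
penalizes $\norm{\beta}_1$. For least squares the penalty is essential, since sampling
error otherwise leaves a small nonzero weight on irrelevant coordinates.

\citet{JLR}, building on \citet{LR}, found that nonlinear kernels behave differently.
They fit a predictor $f(\beta^{1/q}\odot X)$, where $f$ lies in the reproducing kernel
Hilbert space $\mathcal H$ of a kernel $h(\norm{x-x'}_q^q)$ and $q\in\{1,2\}$. Given a
sample $(X^a,Y^a)_{a=1}^n$, minimizing over $f$ leaves an objective in $\beta$ alone.
With $k_\beta(x,x')=h(\norm{x-x'}_{q,\beta}^q)$, their two objectives are as follows.

\paragraph{Metric learning}
The loss $-y\hat y$ gives, up to a positive factor,
\begin{equation}\label{eq:ML}
  \FML(\beta)=-\frac1{n^2}\sum_{a,b=1}^n Y^aY^b\,k_\beta(X^a,X^b).
\end{equation}

\paragraph{Kernel ridge regression}
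The squared loss with ridge parameter $\lambda>0$ gives
\begin{equation}\label{eq:KRR}
  \FKRR(\beta)=\min_{f\in\mathcal H}\ \frac1{2n}\sum_{a=1}^n
  \big(Y^a-f(\beta^{1/q}\odot X^a)\big)^2+\frac\lambda2\norm{f}_{\mathcal H}^2 .
\end{equation}

Their main theorem says that, with high probability, gradient flow on either objective
removes all noise variables in bounded time and retains at least one signal variable.
They call this \emph{self-penalization}. Their proof first studies the population
problem and then transfers the conclusion to the sample. For kernel ridge regression
(KRR), both stages take place in an infinite-dimensional space and are long. We prove
the theorem by working with the $n\times n$ Gram matrix throughout.

Section~\ref{sec:setup} lists the assumptions, and Section~\ref{sec:main} states the
two parts of the theorem. Section~\ref{sec:self} proves one gradient bound that serves
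both objectives. Section~\ref{sec:dynamics} deduces the theorem from it, and
Section~\ref{sec:discussion} compares the argument with earlier work. Two routine
lemmas are proved in Appendix~\ref{app:basics}.

\subsection{Notation}

\begin{center}
\begin{tabular}{rcl}
\toprule
$[p]$, $t_+$ & $\triangleq$ & $\{1,\dots,p\}$ and $\max\{t,0\}$\\
$z_S$, $z\odot z'$ & $\triangleq$ & subvector indexed by $S$; entrywise product\\
$\norm{z}_{q,\beta}^q$ & $\triangleq$ & $\sum_j\beta_j|z_j|^q$, summed over the coordinates of $z$\\
$\norm{\cdot}$, $\norm{\cdot}_F$ & $\triangleq$ & Euclidean or operator norm; Frobenius norm\\
$\partial_j$ & $\triangleq$ & the derivative in $\beta_j$\\
$G(\phi)$ & $\triangleq$ & the $n\times n$ matrix with entries $\phi(X^a,X^b)/n$\\
\bottomrule
\end{tabular}
\end{center}

The observations and the pairs $(X,Y)$, $(X',Y')$ are independent draws from a law $\Q$.
A \emph{constant} is a positive number that depends only on $\Q$, $h$, $q$, the box size
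$M$ and the initial point of the flow. In particular, it does not depend on $n$,
$\lambda$ or $\eps$. The constants $c$ and $C$ may change from line to line.

\section{Problem Setup}\label{sec:setup}

The weights range over the box $\B=[0,M]^p$. A \emph{gradient flow} of an objective $F$
is an absolutely continuous path in $\B$ such that
\begin{equation}\label{eq:flow}
  \dot\beta(t)\in-\nabla F(\beta(t))-\mathsf N_\B(\beta(t))
  \quad\text{for almost every } t\ge0,
\end{equation}
where $\mathsf N_\B$ is the normal cone. When $\nabla F$ is Lipschitz, as it is here,
there is exactly one such path from each initial point \citep{Brezis}.
We work under the two assumptions of \citet{JLR}.

\begin{assumption}\label{as:kernel}
We have $h(z)=\int e^{-\theta z}\mu(d\theta)$ for a finite nonzero measure $\mu$
supported in $[m_\mu,M_\mu]$, where $0<m_\mu<M_\mu<\infty$.
\end{assumption}

\begin{assumption}\label{as:data}
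We have $\E[Y]=0$ and $\Var(X_j)>0$ for each $j$. Almost surely,
$\norm{X}_\infty\le M_X$ and $|Y|\le M_Y$, where $0<M_X,M_Y<\infty$.
\end{assumption}

\begin{remark}
The function $z\mapsto\exp(-\theta\norm{z}_{q,\beta}^q)$ is the characteristic function
of a product of Cauchy ($q=1$) or Gaussian ($q=2$) laws, whose $j$th factor is
degenerate only if $\beta_j=0$. It therefore defines a positive semidefinite kernel, as
does any nonnegative mixture over $\theta$. In particular,
\begin{equation}\label{eq:fourier}
  k_\beta(x,x')=\int e^{\mathrm i\omega^\top(x-x')}\rho_\beta(d\omega)
\end{equation}
for a finite measure $\rho_\beta$. If $\supp(\beta)=[p]$, then $\rho_\beta$ gives
positive mass to every nonempty open set.
\end{remark}

\section{Main Results}\label{sec:main}

\begin{definition}[Signal and noise variables]
The \emph{signal set} is the minimal $S\subseteq[p]$ for which $\E[Y|X]=\E[Y|X_S]$ and
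$X_S$ is independent of $X_{S^c}$. The variables outside $S$ are \emph{noise variables}.
\end{definition}

Note that the conditional law of $Y$, unlike its conditional mean, may depend on the
noise variables. The next two statements are the two parts of the main theorem of
\citet{JLR}, with the original numbering. The second has a sharper probability bound
than the original.

\begin{maintheorem}\label{thm:ML}
Let Assumptions~\ref{as:kernel} and~\ref{as:data} hold, with $q\in\{1,2\}$ and
$S\ne\emptyset$. Let $\tilde\beta$ be the gradient flow of $\FML$ from a fixed point of
$\B$ with full support. There are constants $c,C,\tau$ such that, for every $n$, with
probability at least $1-Ce^{-cn}$,
\[
  \emptyset\ne\supp(\tilde\beta(t))\subseteq S\quad\text{for all }t\ge\tau .
\]
In particular, the probability is at least $1-e^{-cn/2}$ once $n\ge(2/c)\log C$.
\end{maintheorem}

\begin{maintheorem}\label{thm:KRR}
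Let Assumptions~\ref{as:kernel} and~\ref{as:data} hold, with $q=1$ and
$\Var(\E[Y|X_l])>0$ for some $l\in S$. Let $\tilde\beta$ be the gradient flow of $\FKRR$
from the origin. There are constants $c,C,\tau$ such that, for every $n$ and every
$\lambda\in(0,1]$, with probability at least $1-C\lambda^{-3p}e^{-cn\lambda^4}$,
\[
  \emptyset\ne\supp(\tilde\beta(t))\subseteq S\quad\text{for all }t\ge\tau\lambda^2 .
\]
In particular, there is a constant $\lambda_0$ such that the probability is at least
$1-e^{-cn\lambda^4/2}\ge1-e^{-cn\lambda^8/2}$ whenever $\lambda\le\lambda_0$ and
$n\lambda^5\ge1$.
\end{maintheorem}

\begin{remark}
\citet{JLR} write the probabilities as $1-e^{-cn}$ and $1-e^{-cn\lambda^8}$ and leave
the lower bound on $n$ implicit. Such a bound is necessary: for $n=1$ both objectives
are constant and the flow does not move. Their concentration estimates have error terms
$C/\sqrt n$ and $C/(\sqrt n\lambda^3)$, so their proofs require $n\ge C$ and
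$n\lambda^8\ge C$ respectively. The statements above cover these ranges. When
$n\lambda^5<1$, the expression $1-e^{-cn\lambda^8}$ is below $c\lambda^3$, and
Appendix~\ref{app:example} shows that even this guarantee can fail for large $n$.
\end{remark}

\subsection{Proof outline}

For both objectives, the derivative in a noise direction is a quadratic form in a vector
$r=Ry$, where $y$ holds the responses and $R$ is a contraction. For metric learning
$R=I$. For KRR, $R$ is a function of the signal variables alone when the noise weights
vanish. Conditioning on the signal variables therefore freezes $R$, and we need to know
nothing else about it. This leads to the bound $\partial_j\Phi\ge\kappa\Phi^2-\eps$ for
a rescaled objective $\Phi\le0$.

Along the flow $\Phi^2$ is nondecreasing. For metric learning it starts above a
constant, so the noise weights fall at a constant rate. For KRR it starts near zero, and
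the noise weights may at first rise, but only at rate $\eps$. The main effect of $X_l$
raises $\kappa\Phi^2$ to $2\eps$ before they leave the region where the bound holds.
They then fall back to zero.

\section{Self-Penalization in Finite Samples}\label{sec:self}

From now on Assumptions~\ref{as:kernel} and~\ref{as:data} are in force and
$0<\lambda\le1$. For metric learning we set $\lambda=1$.

\subsection{A common form for the two objectives}

Put $y=n^{-1/2}(Y^1,\dots,Y^n)^\top$, $K=G(k_\beta)$, $K_j=\partial_jK$ and
$K_{ij}=\partial_i\partial_jK$. If $|\phi|\le A$ on the data, then
$\norm{G(\phi)}\le\norm{G(\phi)}_F\le A$. Hence $0\preceq K\preceq h(0)I$ and
$\norm{K_j},\norm{K_{ij}}\le C$ on $\B$. Define
\[
  R=\begin{cases} I&\text{for metric learning,}\\
  \lambda(K+\lambda I)^{-1}&\text{for KRR,}\end{cases}
  \qquad r=Ry,\qquad \Phi(\beta)=-y^\top Kr .
\]
In both cases $\norm R\le1$, so $\norm r\le\norm y\le M_Y$.

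\begin{lemma}\label{lem:algebra}
For metric learning $\Phi=\FML$, and for KRR $\Phi=2\lambda\FKRR-\lambda\norm y^2$.
In both cases, everywhere on $\B$,
\begin{equation}\label{eq:identities}
  \Phi\le0,\qquad \Phi^2\le h(0)M_Y^2\; r^\top Kr,\qquad \partial_j\Phi=-r^\top K_jr,
\end{equation}
and there is a constant $L$ such that
\begin{equation}\label{eq:lipschitz}
  |\Phi|\le L,\qquad \norm{\nabla\Phi}_1\le L,\qquad \norm{\nabla\partial_j\Phi}_1\le L/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi\le0$ because $KR\succeq0$. The Cauchy--Schwarz inequality gives
$\Phi^2\le(y^\top Ky)(r^\top Kr)$, which yields the second claim in
\eqref{eq:identities}. The remaining claims are immediate for metric learning.

For KRR, orthogonal projection in $\mathcal H$ lets us restrict \eqref{eq:KRR} to
functions $f=n^{-1/2}\sum_az_a\,h(\norm{\cdot-\beta^{1/q}\odot X^a}_q^q)$ with
$z\in\R^n$. The criterion becomes $\frac12\norm{y-Kz}^2+\frac\lambda2z^\top Kz$. It is
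minimized at $z=(K+\lambda I)^{-1}y$, with value $\frac12y^\top Ry$. Since
$KR=\lambda(I-R)$, we get
$\Phi=\lambda y^\top Ry-\lambda\norm y^2=2\lambda\FKRR-\lambda\norm y^2$.
Differentiating the inverse gives $\partial_jR=-\lambda^{-1}RK_jR$, so
\[
  \partial_j\Phi=-r^\top K_jr,\qquad
  \partial_i\partial_j\Phi=-r^\top K_{ij}r+2\lambda^{-1}r^\top K_iRK_jr .
\]
The bounds \eqref{eq:lipschitz} follow.
\end{proof}

\subsection{Both objectives are self-penalizing}

\begin{theorem}\label{thm:self}
There are constants $\kappa,\eta,c,C$ with the following property. Given $\eps>0$, put
$\delta=\eta\lambda\eps$ and
\[
  D=\begin{cases}\B&\text{for metric learning,}\\
  \{\beta\in\B:\beta_j<\delta\text{ for all }j\notin S\}&\text{for KRR.}\end{cases}
\]
Then, with probability at least $1-C(1+M/\delta)^pe^{-cn\eps^2}$,
\begin{equation}\label{eq:self}
  \partial_j\Phi(\beta)\ge\kappa\,\Phi(\beta)^2-\eps
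  \quad\text{for all }\beta\in D\text{ and }j\notin S .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:self}}

We may assume that $S\ne[p]$. Set
\[
  \kappa_0=m_\mu\,e^{-M_\mu pM(2M_X)^q}\min_{j\notin S}\E|X_j-X_j'|^q>0,\qquad
  \kappa=\frac{\kappa_0}{h(0)M_Y^2},\qquad \eta=\frac1{2L+4\kappa L^2}.
\]

\paragraph{Step 1: Reduction to one point}
Round each coordinate of $\beta\in D$ down to a multiple of $\delta$. By
\eqref{eq:lipschitz}, this changes $\partial_j\Phi-\kappa\Phi^2$ by at most
$(L/\lambda+2\kappa L^2)\delta\le\eps/2$. There are at most $(1+M/\delta)^p$ rounded
points. By a union bound, it suffices to fix one rounded point $\beta$ and one
$j\notin S$, and to prove
\begin{equation}\label{eq:pointwise}
  \P\big(\partial_j\Phi-\kappa\Phi^2<-\eps/2\big)\le Ce^{-cn\eps^2}.
\end{equation}
For KRR the rounded point has $\beta_{S^c}=0$. Thus, for both objectives,
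\emph{$R$ is a function of $V=(X_S^1,\dots,X_S^n)$ alone}.

Let $B=G(\phi)$, where
\[
  \phi(x,x')=-\partial_jk_\beta(x,x')-\kappa_0k_\beta(x,x')
  =\int\big(\theta|x_j-x_j'|^q-\kappa_0\big)e^{-\theta\norm{x-x'}_{q,\beta}^q}\mu(d\theta).
\]
The matrix $B$ is symmetric and its entries are at most $C/n$ in absolute value. Write
$y=g+\xi$ with $g=\E[y\,|\,X^1,\dots,X^n]$, and put $v=Rg$. Then $\norm v\le M_Y$, and
$v$ is a function of $V$ because $\E[Y|X]=\E[Y|X_S]$. By \eqref{eq:identities},
\begin{equation}\label{eq:split}
  \partial_j\Phi-\kappa\Phi^2\ \ge\ r^\top Br
  \ =\ v^\top Bv+(r+v)^\top BR\xi
  \ \ge\ v^\top Bv-2M_Y\norm{BR\xi}.
\end{equation}
We bound the last two terms by McDiarmid's inequality (Lemma~\ref{lem:mcdiarmid}).

\paragraph{Step 2: Averaging over the noise variables}
Condition on $V$. Then $v$ is fixed, and the vectors $X^a_{S^c}$ remain independent
copies of $X_{S^c}$. Averaging $\phi$ over two such copies gives
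\[
  \bar\phi(x,x')=\int w(\theta)\,e^{-\theta\norm{x_S-x_S'}_{q,\beta}^q}\mu(d\theta),\qquad
  w(\theta)=\E\Big[\big(\theta|X_j-X_j'|^q-\kappa_0\big)
  e^{-\theta\norm{X_{S^c}-X'_{S^c}}_{q,\beta}^q}\Big].
\]
For $\theta\in[m_\mu,M_\mu]$, the exponential in $w$ lies between
$e^{-M_\mu pM(2M_X)^q}$ and $1$. Hence $w(\theta)\ge0$ by the choice of $\kappa_0$, and
so $G(\bar\phi)\succeq0$. The matrices $\E[B|V]$ and $G(\bar\phi)$ agree off the
diagonal. Therefore $\E[v^\top Bv\,|\,V]$ is within $C/n$ of the nonnegative number
$v^\top G(\bar\phi)v$.

Changing $X^a_{S^c}$ affects only row $a$ and column $a$ of $B$. It changes $v^\top Bv$
by at most $C|v_a|\norm v_1/n\le C|v_a|/\sqrt n$, and the squares of these bounds sum to
at most $C/n$. Lemma~\ref{lem:mcdiarmid} gives
\[
  \P(v^\top Bv<-\eps/4)\le8e^{-cn\eps^2}.
\]

\paragraph{Step 3: Averaging over the responses}
Now condition on $X^1,\dots,X^n$. Then $H=BR$ is fixed and
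$\norm H_F\le\norm B_F\le C$. The coordinates of $\xi$ are independent, centered and
bounded by $2M_Y/\sqrt n$. So the conditional mean of $\norm{H\xi}^2$ is at most
$4M_Y^2\norm H_F^2/n$, and that of $\norm{H\xi}$ is at most $C/\sqrt n$. Changing
$\xi_a$ changes $\norm{H\xi}$ by at most $4M_Y\norm{H_a}/\sqrt n$, where $H_a$ is column
$a$ of $H$. The squares again sum to at most $C/n$, and Lemma~\ref{lem:mcdiarmid} gives
\[
  \P\big(2M_Y\norm{BR\xi}>\eps/4\big)\le8e^{-cn\eps^2}.
\]
Combining Steps 2 and 3 with \eqref{eq:split} proves \eqref{eq:pointwise}. \qed

\section{The Gradient Dynamics}\label{sec:dynamics}

Let $\beta(t)=\tilde\beta(t)$ for metric learning and $\beta(t)=\tilde\beta(2\lambda t)$
for KRR. By Lemma~\ref{lem:algebra}, $\beta$ is the gradient flow of $\Phi$ in both
cases. We use only the elementary properties of this flow listed in
Lemma~\ref{lem:flow}. In particular, $\Phi(\beta(t))$ is nonincreasing.

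\subsection{Metric learning}

\paragraph{Proof of Theorem~\ref{thm:ML}}
By \eqref{eq:fourier},
\[
  2\gamma:=\E[YY'k_{\beta(0)}(X,X')]
  =\int\big|\E[Ye^{\mathrm i\omega^\top X}]\big|^2\rho_{\beta(0)}(d\omega).
\]
If this were zero, the continuous integrand would vanish everywhere. Uniqueness of
Fourier transforms would give $\E[Y|X]=0$, and hence $S=\emptyset$. So $\gamma>0$.

Put $\eps=\kappa\gamma^2/2$. Apply Theorem~\ref{thm:self}, and apply the concentration
bound \eqref{eq:vstat} of Lemma~\ref{lem:mcdiarmid} to $k_{\beta(0)}$ and to the
constant kernel $k_0$. Since $\E[YY']=0$, with probability at least $1-Ce^{-cn}$ we have
both \eqref{eq:self} and
\[
  \Phi(\beta(0))<-\gamma<\Phi(0).
\]
On this event $\Phi(\beta(t))<-\gamma$ for all $t$, so $\beta(t)\ne0$. Moreover,
\eqref{eq:self} gives $\partial_j\Phi(\beta(t))\ge\eps$ for every $j\notin S$. By
Lemma~\ref{lem:flow}(c), $\beta_j(t)=0$ for all $t\ge M/\eps$. \qed

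\subsection{Kernel ridge regression}

\paragraph{Proof of Theorem~\ref{thm:KRR}}
We first show that the main effect lowers $\Phi$ quickly, and then follow the noise
weights.

\paragraph{Step 1: The gradient at the origin}
Expanding the square in $|x-x'|=\int(\mathbf 1_{x\le u}-\mathbf 1_{x'\le u})^2du$ and
using $\E[Y]=0$, we get
\[
  3\gamma:=h'(0)\,\E\big[YY'|X_l-X_l'|\big]
  =2|h'(0)|\int\big(\E[Y\mathbf 1_{X_l\le u}]\big)^2du .
\]
The function $u\mapsto\E[Y\mathbf 1_{X_l\le u}]$ is right-continuous, and it is not
identically zero because $\E[Y|X_l]\ne0$. So $\gamma>0$.

At the origin, $K_l=h'(0)\,G(|x_l-x_l'|)$ and $K=h(0)\Pi$, where $\Pi=G(1)$ is the
orthogonal projection onto constant vectors. Thus $y-r=\frac{h(0)}{h(0)+\lambda}\Pi y$,
and
\[
  \partial_l\Phi(0)=-r^\top K_lr\le-y^\top K_ly+C\norm{\Pi y}.
\]
By \eqref{eq:vstat}, $y^\top K_ly$ concentrates at $3\gamma$ and
$\norm{\Pi y}^2=y^\top G(1)y$ concentrates at $0$. Hence, with probability at least
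$1-Ce^{-cn}$,
\begin{equation}\label{eq:origin}
  \partial_l\Phi(0)\le-2\gamma .
\end{equation}
Now set
\[
  \alpha=\min\Big\{\frac\gamma{L^2},\frac M{2L},\frac\eta2\Big\},\qquad
  T=\alpha\lambda,\qquad \eps=\tfrac12\kappa\gamma^4T^2 .
\]
Then $\eps$ is a constant times $\lambda^2$, and $\delta=\eta\lambda\eps$ is a constant
times $\lambda^3$. So \eqref{eq:self} and \eqref{eq:origin} hold together with
probability at least $1-C\lambda^{-3p}e^{-cn\lambda^4}$. We work on this event.

\paragraph{Step 2: The objective drops}
By Lemma~\ref{lem:flow}(a), each coordinate moves at speed at most $L$. For $t\le T$ we
therefore have $\norm{\beta(t)}_\infty\le LT<M$ and, by \eqref{eq:lipschitz},
\[
  \partial_l\Phi(\beta(t))\le-2\gamma+L^2T/\lambda\le-\gamma .
\]
Lemma~\ref{lem:flow}(a,b) gives $\dot\beta_l\ge\gamma$ and
$\frac d{dt}\Phi(\beta(t))\le-\gamma^2$ almost everywhere on $[0,T]$. Hence
\begin{equation}\label{eq:drop}
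  \Phi(\beta(t))\le\Phi(0)-\gamma^2T\le-\gamma^2T\quad\text{for all }t\ge T .
\end{equation}
In particular, $\beta(t)\ne0$ for $t\ge T$.

\paragraph{Step 3: The noise weights vanish}
Let $t_*\in(0,\infty]$ be the first time at which a noise weight equals $\delta$. For
$t<t_*$ the flow is in $D$. So for $j\notin S$, \eqref{eq:self} gives
$\partial_j\Phi(\beta(t))\ge-\eps$, and \eqref{eq:drop} improves this to
$\partial_j\Phi(\beta(t))\ge\eps$ once $t\ge T$. By Lemma~\ref{lem:flow}(a,c),
\[
  \beta_j(t)\le\eps\min\{t,(2T-t)_+\}\le\eps T\le\delta/2\quad\text{for all }t<t_* .
\]
Continuity forces $t_*=\infty$. Thus $\beta_j(t)=0$ for all $j\notin S$ and $t\ge2T$.
For $\tilde\beta$, this time is $4\lambda T=4\alpha\lambda^2$, so we may take
$\tau=4\alpha$.

Finally, if $n\lambda^5\ge1$ then
$C\lambda^{-3p}e^{-cn\lambda^4/2}\le C\lambda^{-3p}e^{-c/(2\lambda)}$, which is at most
$1$ for all small $\lambda$. This proves the last sentence of the theorem. \qed

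\section{Discussion}\label{sec:discussion}

The theorem is due to \citet{JLR}, and several of their ideas remain in our proof. They
factor the exponential kernel into a signal part and a noise part, bound the population
noise gradient below in terms of the objective, and use monotonicity of the objective
along the flow. For KRR they use Lipschitz continuity to move off the face
$\beta_{S^c}=0$, and they obtain an initial drop from the main effect, as we do in
\eqref{eq:drop}. Self-penalization of metric learning with binary labels goes back to
\citet{LR}. The matrix form of the ridge objective is standard and was used for feature
selection by \citet{CSWJ}. The integral formula for $|x-x'|$ is the one behind the
one-dimensional energy distance \citep{SR}. Splitting $y$ into its conditional mean and
an error is the usual device of fixed-design regression.

The simplification comes from proving the gradient bound directly for the sample. The
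original proof differentiates the population ridge objective using results of
\citet{RLJ21}. It compares the population and empirical regression functions through
covariance operators, proves uniform concentration by chaining, and compares the two
flows by a Gr\"onwall inequality for differential inclusions. Conditioning on the signal
variables makes all of these steps unnecessary, because the matrix $R$ is never compared
with a limit. Only $\norm R\le1$ is used, so no power of $\lambda$ is lost in
\eqref{eq:pointwise}. This accounts for the better exponent.

Later work treats related questions. \citet{CLLR} obtain exactly low-rank empirical
minimizers for predictors $f(UX)$, again from a population property and uniform
convergence. \citet{LiRuan} and \citet{RLJ25} study, respectively, the flow and the
stationary points of population objectives with Gaussian noise variables. We know of no
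other proof of Theorem~\ref{thm:KRR}. We have not revisited the further results of
\citet{JLR} on weakly dependent noise and on multi-round selection algorithms.

\appendix

\section{Basics on the Flow and on Concentration}\label{app:basics}

\begin{lemma}\label{lem:flow}
Let $\beta$ be the gradient flow of $\Phi$ on $\B$, and let $j\in[p]$.
\begin{itemize}
\item[(a)] For almost every $t$, $\dot\beta_j\in\{0,-\partial_j\Phi\}$ and
$\frac d{dt}\Phi(\beta(t))=-\norm{\dot\beta}^2$.
\item[(b)] For almost every $t$ with $\beta_j(t)<M$, we have
$\dot\beta_j\ge-\partial_j\Phi$.
\item[(c)] If $\partial_j\Phi(\beta(s))\ge\eps>0$ for all $s\in[t_0,t]$, then
$\beta_j(t)\le(\beta_j(t_0)-\eps(t-t_0))_+$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $t>0$ at which $\beta$ is differentiable and \eqref{eq:flow} holds. Then
$\dot\beta_j=-\partial_j\Phi-\nu_j$, where $\nu_j\le0$ if $\beta_j<M$ and $\nu_j\ge0$ if
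$\beta_j>0$. This gives (b). If $0<\beta_j<M$, then $\nu_j=0$. Otherwise $\beta_j$ has
an extremum at $t$, so $\dot\beta_j=0$. With the chain rule this gives (a). In (c),
$\beta_j$ is nonincreasing by (a). If $\beta_j(t)>0$, it is therefore positive on all of
$[t_0,t]$, and $\dot\beta_j\le-\partial_j\Phi\le-\eps$ almost everywhere there.
\end{proof}

\begin{lemma}\label{lem:mcdiarmid}
Let $W$ be a function of $n$ independent variables that changes by at most $d_a$ when
the $a$th variable changes. If $\sum_ad_a^2\le A^2/n$ and $|\E W-m|\le A/\sqrt n$, then
\[
  \P(|W-m|\ge\eps)\le8e^{-n\eps^2/(2A^2)}\quad\text{for all }\eps>0 .
\]
In particular, if $|\phi(x,x')|\le C$ for $x,x'$ in the support of $X$, then
\begin{equation}\label{eq:vstat}
  \P\Big(\big|y^\top G(\phi)y-\E[YY'\phi(X,X')]\big|\ge\eps\Big)\le8e^{-cn\eps^2}.
\end{equation}
\end{lemma}

\begin{proof}
The inequality of \citet{McD} states that
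$\P(|W-\E W|\ge s)\le2\exp(-2s^2/\sum_ad_a^2)$. If $\eps\ge2A/\sqrt n$, take $s=\eps/2$.
Otherwise the claimed bound exceeds $8e^{-2}>1$. For \eqref{eq:vstat}, take
$W=n^{-2}\sum_{a,b}Y^aY^b\phi(X^a,X^b)$. One observation changes $W$ by at most $C/n$,
and the terms with $a=b$ shift its mean by at most $C/n$.
\end{proof}

\section{The Ridge Parameter Cannot Be Arbitrarily Small}\label{app:example}

This appendix justifies the remark after Theorem~\ref{thm:KRR} and is not used in the
proofs. Take $p=2$, $q=1$, $h(z)=e^{-z}$ and $\lambda=n^{-5}$, with $n\ge2$. Let $X_1$ be
a uniform sign, and let $Y$ be $X_1$ with its sign flipped independently with
probability $1/4$. Let $X_2$ be uniform on $[0,1]$ and independent of both. Then
$S=\{1\}$ and $X_1$ has a main effect. We show that the flow eliminates $X_2$ with
probability at most $Ce^{-cn}$. For any $c'>0$ and large $n$, this is less than
$1-e^{-c'n\lambda^8}$.

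Call $a$ \emph{isolated} if $X_2^a$ is farther than $n^{-2}$ from $0$, from $1$ and from
every other $X_2^b$. Reveal these points in order, and let $N$ count those that land
within $n^{-2}$ of $0$, $1$ or an earlier point. Each does so with conditional
probability at most $2/n$, so $\E e^N\le e^4$. Each such arrival spoils the isolation of
at most itself and its two neighbors, so at most $3N$ indices are not isolated. By the
Markov and Hoeffding inequalities, with probability at least $1-Ce^{-cn}$ we have
$3N<n/16$ while each of the events $\{X_1=1,Y=\pm1\}$ occurs at least $n/16$ times. There
are then two isolated indices with equal $X_1$ and opposite responses.

On this event, fix any $\beta\in\B$ with $\beta_2=0$. The vector $y-r=Kr/\lambda$ has
equal entries at the two indices, so one of them, say $a$, has $|r_a|\ge n^{-1/2}$. Write
$\norm z_K^2=z^\top Kz$, and let $r(u)$ have entries $r_b\mathbf 1_{X_2^b\le u}$. Then
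\[
  \partial_2\Phi=\sum_{b,b'}r_br_{b'}K_{bb'}|X_2^b-X_2^{b'}|
  =2\int_0^1r(u)^\top K\big(r-r(u)\big)du
  \le\norm r_K^2-\int_0^1\norm{r(u)}_K^2\,du .
\]
Here $\norm r_K^2=\lambda r^\top(y-r)\le\lambda/4$. At $u=X_2^a$, the path $r(u)$ makes a
jump of $K$-norm $|r_a|/\sqrt n\ge1/n$, and it is constant for a distance $n^{-2}$ on
either side. So the last integral is at least $n^{-4}/4>\lambda/4$. Hence
$\partial_2\Phi<0$ on the whole face $\beta_2=0$. By Lemma~\ref{lem:flow}(b), the flow
cannot stay on that face for any interval of time.

\end{document}
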